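\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\enc}[2]{\{\!|#1|\!\}_{#2}}
\newcommand{\cons}{\,\hat{\ }\,}
\newcommand{\non}{\mathsf{non}}
\newcommand{\uniq}{\mathsf{unique}}
\newcommand{\blk}{\mathsf{blocked}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\Tok}{\mathit{Tok}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\Str}{\mathsf{Str}}

\title{Shape-Checkable Security Properties\\ Have No Effective First Order Syntax}
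\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guttman showed that a security goal can be checked on the \emph{shapes}, or minimal executions, of a single skeleton. His goals have positive existential conclusions. His proof, however, needs only a conclusion that is \emph{persistent}, meaning preserved by homomorphisms between executions. We ask how far the goal language can be enlarged within first order logic.

We prove three results. (1) There is one protocol, with only atomic parameters, for which every recursively enumerable set of formulas that can soundly be checked on shapes omits some persistent formula, even up to equivalence on executions. An omitted formula can be computed from an index for the set. (2) Already for a three-role protocol, persistent formulas require arbitrarily many quantifier alternations. (3) For protocols with atomic parameters, and with a predicate for points of origination, the positive existential formulas capture everything preserved by homomorphisms between \emph{arbitrary} skeletons. They also capture all persistent formulas if every event has an explanation of bounded size, as in Blanchet's example protocol.
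\end{abstract}

\section{Introduction}

A protocol analyzer cannot inspect every execution, so it must find executions that stand for the rest. In \cite{G09}, Guttman explains why \emph{shapes} do this for the sentences
\begin{equation}\label{eq:goal}
\forall\vec x\,.\,(\phi\supset\theta),\qquad \theta=\exists\vec y\,.\,\phi_1\vee\dots\vee\phi_r ,
\end{equation}
where $\phi$ and the $\phi_i$ are conjunctions of atomic formulas. We call such a $\theta$ \emph{positive}. The hypothesis $\phi$ determines a skeleton. Each execution satisfying $\phi$ is a homomorphic image of a shape of that skeleton, and homomorphisms preserve $\theta$. So it suffices to evaluate $\theta$ in the shapes, which the program \textsc{cpsa} computes.

A shape is finite, and any first order formula can be evaluated in it. The only other fact about $\theta$ that this argument uses is that it is \emph{persistent}: homomorphisms from one execution to another preserve it. It is thus natural to seek a goal language that expresses all the persistent first order properties.

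Model theory suggests that we already have one. Rossman proved that a first order formula preserved by homomorphisms between finite structures is equivalent on them to a positive formula \cite{R08}. We show that this expectation is correct for skeletons. For executions it is wrong, and no effective enlargement of the goal language repairs it.

\paragraph{Main Results.} Call a formula \emph{shape-checkable} if its truth in all shapes of a skeleton always implies its truth in all executions accessible from that skeleton. This is the least one could ask of a conclusion, and every persistent formula has this property. A protocol is \emph{atomic} if its parameters range over atoms. Its messages then have bounded size.
\begin{itemize}
\item There is an atomic protocol $\Pi_U$ with the following property. Given an index for any recursively enumerable (r.e.) set $S$ of shape-checkable formulas, one can compute a persistent formula that is not equivalent, on executions of $\Pi_U$, to any member of $S$ (Thm.~\ref{thm:main}).
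\item For a subprotocol of $\Pi_U$ with three roles, no fixed number of quantifier alternations suffices for the persistent formulas (Thm.~\ref{thm:alt}).
\item For every atomic protocol, a formula preserved by homomorphisms between arbitrary skeletons is equivalent to a positive one. For atomic protocols with \emph{bounded explanations}, persistent formulas are equivalent on executions to positive ones (Thm.~\ref{thm:pos}).
\end{itemize}
Thus the preservation lemma of \cite[Lemma~4.3]{G09} is optimal for atomic protocols, once it is extended to positive formulas. The theorem on checking goals \cite[Thm.~6.1]{G09} is not optimal. Any sound effective version of it, for first order conclusions, can be strictly improved by a mechanical procedure.

The first result says more than that persistence is undecidable. Preservation under homomorphisms is also undecidable on finite structures, and there Rossman's theorem supplies an effective syntax. We must exclude every way of rewriting a persistent formula into a recognizably sound form.

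\paragraph{The Language of Goals.} All formulas belong to Guttman's first order language $\lang(\Pi)$. We include the predicate $\mathtt{UnqAt}$, which says where a fresh value originates. It was added in later work, and is needed for the characteristic skeleton theorem \cite[Thm.~1]{Ram12}. The third result uses it. The first two hold with or without it. We do not treat the larger language $\lang^+(\Pi)$ of \cite{G09}, which has symbols for encryption and concatenation.

\paragraph{Some Related Work.} Shapes come from Doghmi, Guttman and Thayer \cite{DGT07}. Goals of the form (\ref{eq:goal}) have been used to summarize a shape analysis \cite{Ram12}, to study protocol transformations \cite{G14}, to compare protocols \cite{RGL16}, and to combine protocol analysis with model finding \cite{DGR18}. This work relies on positive formulas being preserved. We know of no earlier result on the converse for skeletons or executions.

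Homomorphism preservation is known to fail on some classes of finite structures, including lattices \cite{Ham17} and planar graphs \cite{DE24}. Those examples exclude the positive syntax, whereas we exclude every effective syntax. For preservation under extensions, Dawar and Sankaran exclude each level of the alternation hierarchy \cite{DS21}. Thm.~\ref{thm:alt} is an analog for homomorphisms, in one fixed vocabulary. An earlier theorem denying an effective syntax, for finite database queries, is due to Stolboushkin and Taitslin \cite{ST99}.

We borrow several techniques. Encoding Horn clauses as roles is familiar from undecidability proofs \cite{DLMS04}. Our secrecy argument exhibits a set of messages closed under the adversary's operations, in the manner of Selinger \cite{Sel01}. The proof of Thm.~\ref{thm:pos} adapts Rossman's idea of saturating a structure by attaching copies of small pieces. Our main construction is a pair of skeletons that first order logic cannot distinguish. One is always an execution, and the other is an execution when a given machine halts.

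\paragraph{Structure of this Paper.} Section~\ref{sec:ex} gives a protocol for which positive formulas suffice and one for which they do not. Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:sealed} constructs persistent formulas, and Section~\ref{sec:fake} constructs the indistinguishable skeletons. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:pos} proves the third result, using a model-theoretic lemma from the Appendix.

\paragraph{Strand Spaces.} A \emph{strand} is a sequence of nodes $n_1\Rightarrow n_2\Rightarrow\cdots$, each a transmission $+t$ or a reception $-t$. A \emph{protocol} is a finite set of strands, its \emph{roles}. Substituting values for a role's parameters gives its \emph{instances}. The \emph{ingredients} of a message are the subterms reached without entering the key of an encryption. A value \emph{originates} at a transmission if it is an ingredient there and at no earlier node of the strand. The adversary may concatenate and separate messages, encrypt with keys it has, and decrypt when it has the inverse key. A compound message used as a key is a symmetric key.

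\section{Examples}\label{sec:ex}

\paragraph{Blanchet's Example.} The running example of \cite{G09} has the roles
\[
+\enc{\enc{k}{\sk(a)}}{\pk(b)}\Rightarrow-\enc{s}{k}
\qquad\text{and}\qquad
-\enc{\enc{k}{\sk(a)}}{\pk(b)}\Rightarrow+\enc{s}{k},
\]
with $k$ a symmetric key and $s$ a text. Every event here has a small explanation.

To see this, arrange each adversary derivation so that it first takes messages apart and then builds new ones. Asymmetric keys are never ingredients, so the adversary has them from the start or not at all. Hence a symmetric key, or a message of the first form, needs at most one initiator transmission. A text, or a message $\enc sk$, needs at most one responder transmission and two initiator transmissions. That responder's reception needs at most one further initiator transmission.

So every node of an execution lies in a self-explaining set of at most seven nodes, whichever atoms are withheld from the adversary. By Thm.~\ref{thm:pos}, positive formulas express all persistent properties of this protocol.

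\paragraph{Wrapping Keys.} In our second example, $c$ is a text and all other parameters are symmetric keys. A \emph{fact} is an expression $R(u_1,\dots,u_r)$, where $R$ is a tag other than $\mathit{nil}$ and the $u_i$ are keys. It is certified under the key $k$ by the message
\[
[R(u_1,\dots,u_r)]_k=\enc{c}{R\;k\cons u_1\cons\cdots\cons u_r}.
\]
Neither $k$ nor any $u_i$ is an ingredient of this message. The protocol $\Pi_\emptyset$ has a role $\mathit{start}$ and two roles $\mathit{link}_b$, for $b\in\{0,1\}$:
\[
\begin{array}{ll}
\mathit{start}: & +[\Tok(k)]_k\\[1mm]
\mathit{link}_b: & +\bigl(\enc{x}{y}\cons[E_b(x,y)]_k\bigr)\ \Rightarrow\ -[\Tok(x)]_k\ \Rightarrow\ +[\Tok(y)]_k .
\end{array}
\]
A link wraps $x$ under $y$. It then waits for a token for $x$, and issues one for $y$.

Suppose that links wrap $k=x_0$ under $x_1$, then $x_1$ under $x_2$, and so on up to $x_n$. Suppose also that $x_0,\dots,x_{n-1}$ are fresh and $x_n$ is uncompromised. Then $k$ stays secret, so tokens under $k$ cannot be forged. Each $x_i$ with $i<n$ originates once, so only one link can use its token. The chain is \emph{sealed}: no further link with parameter $k$ can ever complete.

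\paragraph{A Persistent Property.} Consider the statement that \emph{the completed links with parameter $k$ form such a chain}. It is first order, because the chain can be read off from the ordering of the nodes. It quantifies universally over links. It is nevertheless persistent, because a larger execution cannot contain a new completed link to falsify it.

No positive formula expresses it. In a long enough chain, the witnesses for a positive formula would miss some $x_i$ with $i<n$. If we drop the assumption that this $x_i$ is fresh, the formula remains true and the statement becomes false.

\section{Skeletons, Language, and Satisfaction}\label{sec:def}

We follow \cite{G09}, making a few conventions explicit.

\paragraph{Message Algebra.} The sorts of atoms are names, texts, nonces, symmetric keys and asymmetric keys. The operators $\sk$ and $\pk$ take names to asymmetric keys, and inversion fixes exactly the symmetric keys. These operators partition the atoms into \emph{orbits}. An orbit is a name with its four keys, a pair of mutually inverse keys, or a singleton. There are countably infinitely many orbits of each kind.

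Messages are built from atoms and \emph{indeterminates} (untyped variables) by encryption and tagged concatenation. Substitutions respect the sorts and the operators. The roles of an \emph{atomic} protocol contain no indeterminates. Each protocol also has listener roles, which receive a single atom; we do not count these among its roles.

\paragraph{Skeletons.} A \emph{skeleton} $\A$ is a finite set of nodes, consisting of initial segments of role instances. It has a partial order $\preceq$ extending $\Rightarrow$, a set $\non$ of atoms that originate nowhere in $\A$, and a set $\uniq$ of atoms that originate at most once. Its \emph{carrier} consists of its nodes and the orbits of the atoms appearing in their messages. We take $\non$ and $\uniq$ to be subsets of the carrier. Let
\[
\blk(\A)=\non\cup\{a\in\uniq : a\text{ originates in }\A\}.
\]
The skeleton is \emph{realized}, or an \emph{execution}, if the adversary can derive each received message from earlier transmissions, indeterminates, and atoms outside $\blk(\A)$.

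A \emph{homomorphism} $H\colon\A\mapsto\B$ consists of a node map and a substitution. It preserves strands, positions on strands, directions, $\preceq$, $\non$ and $\uniq$. It also preserves the node at which a value in $\uniq$ originates. The message of $H(n)$ is the substitution instance of the message of $n$. We identify homomorphisms that agree on the carrier.

\paragraph{Shapes.} For homomorphisms $H,H'$ from $\A$ to executions, write $H\le H'$ if $H'=J\circ H$ for some $J$ that is injective on nodes. A \emph{shape} for $\A$ is a minimal element of this preorder \cite{DGT07}. For an atomic protocol there are, up to isomorphism, only finitely many homomorphisms below a given one. So every homomorphism from $\A$ to an execution factors through a shape.

\paragraph{The Languages $\lang(\Pi)$.} Variables range over messages and the nodes of the skeleton. There is a role predicate $\mathtt{RP}_{ij}(m,\vec v)$, saying that $m$ is the $j$th node of an instance of role $i$ with parameters $\vec v$. The other predicates are equality, $\mathtt{Preceq}$, $\mathtt{Col}$ (same strand), $\mathtt{Non}$, $\mathtt{Unq}$ and $\mathtt{UnqAt}$. The last of these holds of $(m,v)$ if $v\in\uniq$ and $v$ originates at $m$. The function symbols are $\mathtt{sk}$, $\mathtt{pk}$ and $\mathtt{inv}$. They are defined only on atoms of the appropriate sorts, and an atomic formula containing an undefined term is false.

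We \emph{unnest} a formula by rewriting it with the graphs of these functions. Assignments $\sigma$ to \emph{free} variables always take values in the carrier, as the hypothesis of a security goal requires.

For an atomic protocol, the part of the structure outside the carrier consists of infinitely many orbits of each kind and infinitely many isolated elements. It is unconnected to the carrier, and is the same for all skeletons up to isomorphism. For an unnested formula of quantifier rank $q$, we may replace it by $q$ orbits of each kind and $q$ isolated elements. In particular, satisfaction in a given skeleton is decidable.

\begin{definition}
Let $\theta$ be a formula of $\lang(\Pi)$.
\begin{enumerate}
\item $\theta$ is \emph{preserved} if $\A,\sigma\models\theta$ and $H\colon\A\mapsto\B$ imply $\B,H\circ\sigma\models\theta$.
\item $\theta$ is \emph{persistent} if this holds whenever $\A$ and $\B$ are realized.
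\item $\theta$ is \emph{shape-checkable} if the following holds for all $\A,\sigma$. If $\B,H\circ\sigma\models\theta$ for every shape $H\colon\A\mapsto\B$, then $\C,J\circ\sigma\models\theta$ for every $J\colon\A\mapsto\C$ with $\C$ realized.
\end{enumerate}
\end{definition}

Positive formulas are preserved, and preserved formulas are persistent. Persistent formulas are shape-checkable, by factoring through a shape. For one kind of starting point there is a converse.

\begin{lemma}\label{lem:own}
Suppose that $\W$ is realized and that every homomorphism from $\W$ is injective on nodes. If $\theta$ is shape-checkable and $\W,\sigma\models\theta$, then $\C,J\circ\sigma\models\theta$ for every $J\colon\W\mapsto\C$ with $\C$ realized.
\end{lemma}
\begin{proof}
Let $H\colon\W\mapsto\B$ be a shape. Since $\mathrm{id}\le H$, minimality gives $H'\circ H=\mathrm{id}$ for some $H'$ that is injective on nodes. Then $H\circ H'$ fixes every node of $\B$, hence their messages, and hence the carrier. So $H$ is an isomorphism, and $\theta$ holds in every shape.
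\end{proof}

\section{Sealed Chains}\label{sec:sealed}

\paragraph{Adding Rules.} A \emph{program} $P$ is a finite set of rules $A\leftarrow B_1,\dots,B_r$ with $r\ge1$. Here $A$ and the $B_i$ are facts over key variables, which may include the distinguished variable $k$. The protocol $\Pi_P$ adds to $\Pi_\emptyset$ a one-node role for each rule:
\[
+\enc{[A]_k}{[B_1]_k\cons\cdots\cons[B_r]_k}.
\]
The adversary can open this message if it holds certificates for the body of the rule. The inference is the adversary's work, so it adds no nodes to the skeleton.

\begin{definition}
A \emph{$k$-link} is an instance of $\mathit{link}_0$ or $\mathit{link}_1$, with parameter $k$, all three of whose nodes are in the skeleton. A \emph{sealed chain} for $k$ with word $w=b_0\cdots b_{n-1}$, where $n\ge1$, is a sequence of $k$-links $s_0,\dots,s_{n-1}$ such that:
\begin{enumerate}
\item $s_i$ is an instance of $\mathit{link}_{b_i}$ with $x=x_i$ and $y=x_{i+1}$, where $x_0=k$;
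\item $x_0,\dots,x_{n-1}\in\uniq$ and $x_n\in\non$;
\item the last node of $s_i$ is $\preceq$ the last node of $s_{i+1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rigid}
The keys $x_0,\dots,x_n$ of a sealed chain are distinct. A homomorphic image of a sealed chain is a sealed chain with the same word.
\end{lemma}
\begin{proof}
Suppose $x_i=x_j$ with $i<j$. The key $x_i$ originates on $s_i$, so $j\ne n$. Unique origination then gives $s_i=s_j$, so $x_{i+1}=x_{j+1}$. Repeating this, we reach $j=n$, a contradiction. The second assertion is immediate from the definitions.
\end{proof}

Given a word $w$ and distinct keys $k=x_0,x_1,\dots,x_n$, let $F_w$ be the least set of facts that is closed under the rules of $P$ and contains:
\begin{itemize}
\item $\Tok(x_i)$ for $0\le i\le n$;
\item $E_{b_i}(x_i,x_{i+1})$ for $0\le i<n$;
\item every $E_b(u,v)$ with $u\notin\{x_0,\dots,x_n\}$.
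\end{itemize}
We call $w$ \emph{quiet} for $P$ if $F_w$ contains no other $\Tok$ facts. This does not depend on the choice of keys. Every word is quiet for the empty program.

\begin{lemma}\label{lem:confine}
If an execution of $\Pi_P$ contains a sealed chain for $k$ with a quiet word, then all its $k$-links belong to that chain.
\end{lemma}
\begin{proof}
We define the \emph{harmless} messages by recursion. Indeterminates are harmless, as are all atoms except $x_0,\dots,x_n$. A concatenation is harmless if both parts are. An encryption $\enc tu$ is harmless if both of the following hold:
\begin{enumerate}
\item[(i)] if $u^{-1}$ is harmless, then so is $t$;
\item[(ii)] if $u$ is the key used to certify a fact under $k$, then that fact is in $F_w$.
\end{enumerate}
Thus a certificate $[A]_{k'}$ is harmless iff $k'\ne k$ or $A\in F_w$.

The adversary's initial values are harmless, since each $x_i$ is blocked. Its operations preserve harmlessness. For decryption this is (i). For encryption, a key of the form in (ii) has $k$ as a component, so it is not harmless.

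We show by induction along $\preceq$ that every node has a harmless message. Receptions are covered by the previous paragraph. We take cases on transmissions.
\begin{description}
\item[Start.] The message is harmless because $\Tok(k)\in F_w$.
\item[First node of a link.] If its parameter $x$ is not a chain key, both components are harmless. Otherwise $x=x_i$ originates here. Then $i<n$, and this is the first node of $s_i$. So $y=x_{i+1}$ is not harmless, and the certified fact is in $F_w$.
\item[Last node of a link.] Only $k$-links need checking. The preceding reception is harmless, so $\Tok(x)\in F_w$. As $w$ is quiet, $x$ is a chain key. As in the previous case, the strand is some $s_i$. It certifies $\Tok(x_{i+1})\in F_w$.
\item[Rule.] Condition (ii) is vacuous. If the parameter is not $k$, the plaintext is harmless. If it is $k$ and the key is harmless, the body of the rule lies in $F_w$, and hence so does its head.
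\end{description}
The third case also shows that every $k$-link is some $s_i$.
\end{proof}

Let $L\subseteq\{0,1\}^+$ be definable in the first order logic of words. We write $\theta_L(k)$ for the formula that says:
\begin{quote}
The last nodes of the $k$-links form a nonempty set, linearly ordered by $\mathtt{Preceq}$. The first link has $x=k$. The $y$ of each link is the $x$ of the next. Every $x$ satisfies $\mathtt{Unq}$, and the last $y$ satisfies $\mathtt{Non}$. The subscripts of the roles, read in order, spell a word of $L$.
\end{quote}
The final clause is the definition of $L$, relativized to these nodes. Thus $\theta_L(k)$ holds iff the $k$-links, taken all together, form a sealed chain with word in $L$.

\begin{lemma}\label{lem:persist}
If every word of $L$ is quiet for $P$, then $\theta_L$ is persistent for $\Pi_P$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rigid}, $H$ carries the chain to a sealed chain for $H(k)$ with the same word. By Lemma~\ref{lem:confine}, a realized target has no other $H(k)$-links.
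\end{proof}

\paragraph{The Skeletons $\W_w$.} Fix a text $c$ and distinct keys $k=x_0,\dots,x_n$. Let $\W_w$ consist of one start strand and links $s_0,\dots,s_{n-1}$ with word $w$. Its assumptions are $\uniq=\{x_0,\dots,x_{n-1}\}$ and $\non=\{x_n\}$. Give \emph{rank} $0$ to the first node of every strand, and ranks $2i+1$ and $2i+2$ to the other nodes of $s_i$. Put $m\prec m'$ iff $m$ has smaller rank than $m'$. From now on, the free variable $k$ denotes $x_0$.

The skeleton $\W_w$ is realized, since each token is transmitted before it is received. It satisfies $\theta_L$ iff $w\in L$. Every homomorphism from it is injective on nodes. Indeed, the links stay distinct by Lemma~\ref{lem:rigid}, and the start message differs in form from the first message of a link.

\begin{thm}\label{thm:alt}
For every $j$, some formula is persistent for $\Pi_\emptyset$ but is not equivalent on its executions to any prenex formula with $j$ quantifier blocks.
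\end{thm}
\begin{proof}
Consider first order sentences about words, using order, successor, the two endpoints and the letters. Thomas showed that the Boolean combinations of sentences with $i$ quantifier blocks define the languages of dot-depth at most $i$ \cite{Tho82}. Over two letters, the dot-depth hierarchy is infinite \cite{BK78}. So some first order definable $L$ has no definition with $j+1$ blocks. By Lemma~\ref{lem:persist}, $\theta_L$ is persistent.

Suppose that $\chi$ has $j$ blocks and is equivalent to $\theta_L$ on executions. Then $\W_w\models\chi$ iff $w\in L$. Unnesting $\chi$ adds at most one block. The carrier of $\W_w$ has three nodes and one key for each position of $w$, together with $x_n$, $c$ and the start node. What lies outside the carrier can be replaced by a fixed finite structure. All atomic relations among these elements are quantifier-free definable in $w$. Each quantifier therefore becomes a finite disjunction or conjunction of quantifiers of the same kind over positions. This defines $L$ with $j+1$ blocks, a contradiction.
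\end{proof}

\section{Counterfeit Chains}\label{sec:fake}

We now choose a program that breaks the seal when a computation halts.

\paragraph{The Program $P_U$.} Let $D_e$ be the $e$th r.e.\ set, and let $\Halt=\{e:e\in D_e\}$. Fix a deterministic Turing machine $U$, with a tape infinite to the right, that halts on $1^e000\cdots$ iff $e\in\Halt$. A cell's \emph{content} is a symbol, or a state paired with a symbol. The next content of the leftmost cell is a function $\delta_0(g,g')$ of the first two contents. For any other cell, it is a function $\delta(g,g',g'')$ of that cell and its two neighbors.

The fact $C_g(t,x)$ will mean that the cell indexed by $x$ has content $g$ at the time indexed by $t$. In the rules below, $q_0$ is the initial state, $b$ ranges over bits, and $g,g',g''$ range over contents. Each unsubscripted $E$ stands independently for $E_0$ or $E_1$.
\[
\begin{array}{r@{\ \leftarrow\ }l}
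C_{(q_0,b)}(k,k) & E_b(k,y)\\
C_b(k,y) & C_g(k,x),\ E(x,y),\ E_b(y,z)\\
C_{\delta_0(g,g')}(t',k) & C_g(t,k),\ C_{g'}(t,y),\ E(t,t'),\ E(k,y)\\
C_{\delta(g,g',g'')}(t',y) & C_g(t,x),\ C_{g'}(t,y),\ C_{g''}(t,z),\ E(t,t'),\ E(x,y),\ E(y,z)\\
\Tok(z) & C_g(t,x)\qquad\text{if $g$ contains the halting state.}
\end{array}
\]
Call this program $P_U$, and let $\Pi_U=\Pi_{P_U}$. For $n>e$, write $w_{e,n}=1^e0^{n-e}$ and $\W_{e,n}=\W_{w_{e,n}}$. Let $\theta_e=\theta_L$ for $L=\{w_{e,n}:n>e\}$. This formula can be computed from $e$.

\begin{lemma}\label{lem:machine}
If $e\notin\Halt$, then $\theta_e$ is persistent for $\Pi_U$. If $e\in\Halt$, then for all large $n$, every fact $\Tok(z)$ follows under $P_U$ from the $n$ facts $E_{b_i}(x_i,x_{i+1})$ of $w_{e,n}$.
\end{lemma}
\begin{proof}
For $0\le t,p\le n$, call $C_g(x_t,x_p)$ \emph{correct} if cell $p$ has content $g$ at time $t$ in the run of $U$ on $1^e000\cdots$.

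Suppose $e\notin\Halt$. Take the correct facts together with the three families that generate $F_{w_{e,n}}$. In this set, the only $E$ fact leaving $x_i$ is $E_{b_i}(x_i,x_{i+1})$ for $i<n$, and none leaves $x_n$. If the body of one of the first four rules lies in the set, each of its $E$ facts starts at a chain key. The head is therefore correct. The last rule never applies. So the set is closed under the rules, $w_{e,n}$ is quiet, and Lemma~\ref{lem:persist} applies.

For the second assertion, the first two rules derive the correct facts with $t=0$ and $p<n$. By induction on $t$, the next two derive all correct facts with $t+p<n$. For large $n$, one of these contains the halting state, and the last rule applies.
\end{proof}

\paragraph{The Skeletons $\X_{e,n}$ and $\Y_{e,n}$.} Take new keys $x'_0,\dots,x'_n$. Add the following strands to $\W_{e,n}$, all with the same parameters $c$ and $k=x_0$:
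\begin{itemize}
\item links $s'_0,\dots,s'_{n-1}$, where $s'_i$ has the same role and ranks as $s_i$, with $x=x'_i$ and $y=x'_{i+1}$;
\item one strand, of rank $0$, for each rule of $P_U$ and each assignment of keys from $\{x_i,x'_i:0\le i\le n\}$ to its variables other than $k$.
\end{itemize}
Order the nodes by rank, and let $\uniq=\{x_0\}\cup\{x_i,x'_i:0<i<n\}$. The two skeletons differ only in their last assumption:
\[
\non_{\X_{e,n}}=\{x_n\},\qquad\qquad \non_{\Y_{e,n}}=\{x'_n\}.
\]
Inclusion is a homomorphism $\W_{e,n}\mapsto\X_{e,n}$. Since \emph{all} rule instances are present, they do not reveal the course of the computation.

\begin{lemma}\label{lem:real}
$\Y_{e,n}$ is realized and does not satisfy $\theta_e$. If $e\in\Halt$, then $\X_{e,n}$ is realized for all large $n$.
\end{lemma}
\begin{proof}
Every reception repeats an earlier transmission, except that of $[\Tok(x'_0)]_k$ on $s'_0$. To derive this message, the adversary may use all the nodes of rank $0$.

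In $\Y_{e,n}$, the key $x_n$ is not blocked. The adversary unwraps $x_{n-1},\dots,x_0=k$ in turn. It also has $c$ and $x'_0$, so it can build the token. The formula $\theta_e$ fails because the last nodes of $s_0$ and $s'_0$ are incomparable.

In $\X_{e,n}$, the adversary takes the certificates for the $E$ facts from the first nodes of the $s_i$. It then opens rule messages, following the derivation of $\Tok(x'_0)$ in Lemma~\ref{lem:machine}.
\end{proof}

A first order formula cannot follow a long chain, so it cannot tell which of the two chains ends in the uncompromised key. Let $d$ be the largest number of key parameters of a role of $\Pi_U$. For a formula $\chi(k)$ whose unnested form has quantifier rank $q$, put
\[
N(e,\chi)=e+2^{dq+1}.
\]

\begin{lemma}\label{lem:game}
If $n,n'\ge N(e,\chi)$, then $\chi$ has the same truth value in $\Y_{e,n}$ and $\X_{e,n'}$. It also has the same truth value in $\W_{e,n}$ and $\W_{e,n'}$.
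\end{lemma}
\begin{proof}
We use Ehrenfeucht--Fra\"iss\'e games, beginning with a game of $dq$ moves on the keys alone. The keys $x_i$ and $x'_i$ have \emph{level} $i$, and lie on different \emph{tracks}. The \emph{distance} between two keys is the absolute difference of their levels. Three pairs are selected in advance: the two keys $x_0$, the two keys $x_e$, and the two keys in $\non$.

With $r$ moves remaining, Duplicator maintains the following for any two selected keys and their partners.
\begin{enumerate}
\item Their levels compare in the same way on both sides.
\item If their distance on either side is less than $2^{r+1}$, then the two distances are equal, and the keys share a track on one side iff they do on the other.
\end{enumerate}
This holds initially, by the choice of $N(e,\chi)$. Suppose that Spoiler selects $u$ with $r\ge1$ moves remaining.
\begin{description}
\item[Near case.] Some selected $a$ is at distance less than $2^r$ from $u$. Duplicator copies the offset in level, and the relative track, from the partner of $a$. Let $b$ be any selected key. If $a$ and $b$ are at distance less than $2^{r+1}$, the position of $u$ relative to $b$ is copied exactly. Otherwise $u$ and the response lie on the same side of $b$ and of its partner, at distances exceeding $2^r$. Taking $b$ at the first and last levels shows that the response exists.
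\item[Far case.] Otherwise, $u$ lies in a gap of length at least $2^{r+1}$ between consecutive selected levels. The corresponding gap also has length at least $2^{r+1}$. Duplicator chooses a key in it at distance at least $2^r$ from both ends.
\end{description}
At the end, the selected keys agree with their partners on equality, on comparison of levels, and on being consecutive on one track.

Now name each node by its role, its position and its key parameters. The three relations just listed, with the preselected keys, determine whether such a name denotes a node. In particular, comparison with $x_e$ determines the role of a link. They also determine all atomic formulas about named nodes and keys:
\begin{itemize}
\item equality, $\mathtt{Col}$ and the role predicates depend on equalities among keys;
\item $\mathtt{Preceq}$ depends on positions and on comparisons of levels;
\item $\mathtt{Non}$ holds of the preselected key at the last level;
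\item $\mathtt{Unq}$ holds of $x_0$ and of the keys strictly between the first and last levels;
\item $\mathtt{UnqAt}$ holds of such a key and the first node of the link that wraps it.
\end{itemize}
Duplicator can therefore answer a move on a node or key by making at most $d$ moves in the game on keys. She answers $c$ by $c$, and uses a fixed isomorphism outside the carriers. This wins the $q$-round game on $\Y_{e,n}$ and $\X_{e,n'}$. For $\W_{e,n}$ and $\W_{e,n'}$, she uses the same strategy with a single track.
\end{proof}

\section{Shape-Checkable Formulas}\label{sec:main}

We can now turn any proposed goal language into a test for non-halting.

\begin{thm}\label{thm:main}
Let $S$ be an r.e.\ set of formulas of $\lang(\Pi_U)$, each shape-checkable for $\Pi_U$. From an index for $S$ one can compute a number $e$ such that $\theta_e(k)$ is persistent, and no formula $\chi(k)\in S$ is equivalent to it on the executions of $\Pi_U$.
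\end{thm}
\begin{proof}
Let $R$ be the set of all $e$ for which some $\chi(k)\in S$ satisfies
\begin{equation}\label{eq:test}
\W_{e,n}\models\chi\quad\text{and}\quad\Y_{e,n}\not\models\chi,\qquad\text{where } n=N(e,\chi).
\end{equation}
Satisfaction in a given skeleton is decidable. So $R$ is r.e., and an index for it can be computed from one for $S$.

1. \emph{$R$ is disjoint from $\Halt$.} Suppose that $e\in\Halt$ and that $\chi\in S$ satisfies (\ref{eq:test}). By Lemma~\ref{lem:real}, we can choose $n'\ge n$ with $\X_{e,n'}$ realized. By Lemma~\ref{lem:game},
\[
\W_{e,n'}\models\chi\qquad\text{and}\qquad\X_{e,n'}\not\models\chi .
\]
But $\W_{e,n'}\mapsto\X_{e,n'}$, and $\chi$ is shape-checkable. This contradicts Lemma~\ref{lem:own}.

2. Let $e$ be the computed index, so that $D_e=R$. Then $e\in\Halt$ iff $e\in R$. By step~1, $e$ belongs to neither set.

3. Since $e\notin\Halt$, Lemma~\ref{lem:machine} shows that $\theta_e$ is persistent. For every $n>e$, it is true in the execution $\W_{e,n}$ and false in the execution $\Y_{e,n}$. An equivalent $\chi\in S$ would thus satisfy (\ref{eq:test}), contrary to $e\notin R$.
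\end{proof}

In particular, neither the persistent formulas nor the shape-checkable formulas have an effective syntax. The proof applies shape-checkability only at the starting points $\W_w$. Each of these is the characteristic skeleton of an ordinary security hypothesis, namely the list of its role, collinearity, ordering and origination facts. So it does not help to require soundness only for the starting points used in \cite{G09}.

\section{When Positive Goals Suffice}\label{sec:pos}

The counterexamples depend on realizedness, and on events whose explanations are arbitrarily long. We show that both features are necessary for atomic protocols.

\begin{definition}
Let $Z$ be a set of atoms in the carrier of $\A$. A set $M$ of nodes is \emph{$Z$-explained} if it is closed under strand predecessors, and each reception in $M$ can be derived from earlier transmissions in $M$, indeterminates, and atoms outside $Z$.

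A protocol has \emph{bounded explanations} if there is a number $\beta$ such that, whenever the set of all nodes of a skeleton is $Z$-explained, each node lies in a $Z$-explained set of at most $\beta$ nodes.
\end{definition}

In Section~\ref{sec:ex} we saw that $\beta=7$ works for Blanchet's example.

\begin{thm}\label{thm:pos}
Let $\Pi$ be atomic, and let $\theta$ be a formula of $\lang(\Pi)$.
\begin{enumerate}
\item $\theta$ is preserved iff it is equivalent on all skeletons to a positive formula.
\item If $\Pi$ has bounded explanations, then $\theta$ is persistent iff it is equivalent on executions to a positive formula.
\end{enumerate}
\end{thm}
\begin{proof}
Only the forward implications need proof. We apply Prop.~\ref{prop:glue}, using the terminology of the Appendix.

\emph{Skeletons as structures.} Let $\Str(\A)$ be the carrier of $\A$, with the following relations:
\begin{itemize}
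\item the order $\preceq$, extended by equality on atoms, and the relation $\Rightarrow$;
\item the sorts, the graphs of $\sk$, $\pk$ and inversion, and $\mathtt{Non}$, $\mathtt{Unq}$ and $\mathtt{UnqAt}$;
\item for each form $\tau$, a relation $\mathit{Msg}_\tau(m,a_1,\dots,a_r)$.
\end{itemize}
A \emph{form} specifies a position on a strand, a direction, and a message with blanks in place of its atoms. The relation $\mathit{Msg}_\tau$ says that $m$ has form $\tau$, with the blanks filled by $a_1,\dots,a_r$. Only finitely many forms occur, since $\Pi$ is atomic.

We impose these dependencies. In $\mathit{Msg}_\tau$, the node determines each atom. In $\Rightarrow$ and the three graphs, each argument determines the other. In $\mathtt{UnqAt}$, the atom determines the node.

Homomorphisms between these structures are exactly skeleton homomorphisms. On the carrier, the predicates of $\lang(\Pi)$ are first order definable in $\Str(\A)$, and the part outside the carrier is fixed. So for some $q$, the truth of $\theta$ depends only on the formulas of quantifier rank $q$ that hold in $\Str(\A),\sigma$.

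For part~1, let $\K$ consist of the structures $\Str(\A)$, up to isomorphism. For part~2, expand them by a unary predicate $Z\supseteq\blk(\A)$ such that the nodes of $\A$ are $Z$-explained. The underlying skeleton is then realized. Conversely, every execution has such an expansion, with $Z=\blk(\A)$.

\emph{Small substructures.} Given a set of elements, take its nodes and, for each of its atoms, a node mentioning that atom's orbit. For part~1, add their strand predecessors. For part~2, add a $Z$-explained set of at most $\beta$ nodes around each. Restricting all the data to the resulting carrier gives an induced substructure in $\K$. Its size is linear in that of the given set.

\emph{Gluing.} Let $(T,X,g)$ be an attachment to the structure of $\A$, with $T\in\K$. Since $X$ is closed, it is a union of orbits and of whole strands of $T$. It contains the atoms on its strands. It also contains any node of $T$ at which one of its atoms in $\uniq$ originates.

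Let $\alpha$ act as $g$ on the atoms of $X$, and send the other orbits of $T$ to distinct new orbits of the same kinds. Add to $\A$ the $\alpha$-images of the strands outside $X$, with the images of the ordering and assumptions of $T$. The new strands are role instances. As $\alpha$ is injective, they originate exactly the images of the atoms that their sources originate.

Since $g$ is an embedding, $\alpha$ preserves and reflects $\non$ and $\uniq$. So no atom of $\non$ originates on a new strand. An atom of $\uniq$ that originates on a new strand comes from outside $X$, by closedness. It is therefore new, and originates only once. Thus we have a skeleton, and its structure is the glued structure.

For part~2, $\alpha$ also preserves and reflects $Z$. Hence the enlarged $Z$ contains all blocked atoms, and $\alpha$ carries the derivations for $T$ to derivations for the new receptions. Here we choose the new orbits to avoid the finitely many atoms used in the derivations for $\A$ and $T$, and extend $\alpha$ by sending all remaining orbits to unused ones. The old derivations for $\A$ remain valid. So $\K$ is closed under gluing.

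\emph{Bounded models.} Suppose $\A,\sigma\models\theta$, with $\A$ realized in part~2, and let $A\in\K$ be its structure. Prop.~\ref{prop:glue} gives a substructure $T\in\K$ of bounded size, together with
\[
A\to A^*\equiv_q T^*\to T,
\]
all respecting $\sigma$. Each step preserves $\theta$. So $\theta$ holds in the skeleton $\T$ underlying $T$, and $\T\mapsto\A$. Up to isomorphism there are finitely many pairs $\T,\sigma$ of this bounded size.

\emph{Diagrams.} For each such pair, introduce a variable for every element of the carrier. Conjoin all true unnested atomic formulas about them, and equate each free variable of $\theta$ with the variable for its value. Quantify the new variables existentially. This positive formula, the \emph{diagram} of the pair, holds in every homomorphic image of $\T,\sigma$.

Conversely, witnesses for the diagram define a homomorphism, as in \cite[Thm.~1]{Ram12}. Every orbit contains the value of a role parameter, so the role predicates and function graphs ensure that sorts and operators are respected. The role predicates also fix positions, directions and messages. Then $\mathtt{Col}$ gives preservation of strands, and the remaining predicates give the remaining conditions.

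Hence $\theta$ is equivalent to the disjunction of the diagrams of its bounded models, taking only realized models in part~2.
\end{proof}

\paragraph{Conclusion.} For atomic protocols, positive formulas are exactly the first order conclusions that every skeleton homomorphism preserves. Shape analysis needs preservation only between executions, where secrecy can make a universal statement stable. If explanations are bounded, this gains nothing. In general, it gains more than any effective first order language of sound conclusions can express.

The protocol $\Pi_U$ was built for this purpose, and its compound keys are what hide the computation from the formula. We leave open whether Thm.~\ref{thm:main} holds for a protocol with only atomic keys, and whether it holds for $\lang^+(\Pi)$.

\appendix
\section{Gluing Structures}

We adapt the saturation method of \cite{R08}. Copies cannot be attached freely here, because the order must remain transitive and a fresh value may originate only once.

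\paragraph{Attachments.} Fix a finite relational signature with a distinguished relation $\preceq$. Fix also finitely many \emph{dependencies} on the other relations. Each says that, in a given relation, the entries at certain \emph{source} positions determine the entry at a \emph{target} position. All structures are finite, satisfy the dependencies, and are partially ordered by $\preceq$. We write $A[V]$ for the substructure induced on $V$.

A set $X\subseteq T$ is \emph{closed} if it contains the target entry of each tuple whose source entries it contains. If two homomorphisms from $T$ agree on a set, they agree on its closure.

An \emph{attachment} to $A$ is a triple $(T,X,g)$. Here $X$ is closed in $T$, and $g\colon T[X]\to A$ is an embedding that extends to a homomorphism $T\to A$. To \emph{glue} it, add a copy of $T$ to $A$, identify $X$ with $g(X)$, and close $\preceq$ transitively. The copy is a \emph{piece}. Its \emph{base} is $g(X)$, and the rest is its \emph{interior}.

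Suppose that several attachments to $A$ are glued, giving $A'$. A path of order edges can enter or leave an interior only through its base, on which the piece and $A$ have the same order. So $\preceq$ remains a partial order, and the following hold.
\begin{enumerate}
\item[(G1)] Each piece is an induced substructure of $A'$. So is the union of $A$ with any family of pieces.
\item[(G2)] A tuple of a relation other than $\preceq$ that meets an interior lies in that piece. If $u$ is in an interior, $v$ is outside that interior, and they are comparable, then a point of the base lies between them.
\item[(G3)] $A$ is closed in $A'$, and there is a homomorphism $r\colon A'\to A$ fixing $A$.
\item[(G4)] Let $V$ contain some pieces, and let $I$ be the union of their interiors. A map on $V$ that is a homomorphism on each of these pieces and on $V\setminus I$ is a homomorphism on $V$.
\end{enumerate}
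The last follows from (G2).

Let $\K$ be a class of structures closed under isomorphism. It is \emph{closed under gluing} if gluing an attachment $(T,X,g)$ to $A$ gives a member of $\K$ whenever $T,A\in\K$. It has \emph{small substructures} if there is a function $f$ such that any set of at most $n$ elements of a member lies in an induced substructure in $\K$ with at most $f(n)$ elements. We write $\equiv_q$ for agreement on formulas of quantifier rank $q$.

\begin{prop}\label{prop:glue}
Let $\K$ have small substructures and be closed under gluing. For all $m,q$ there is a bound $b$ with the following property. For each $A\in\K$ and $\vec a\in A^m$, there are an induced substructure $T\in\K$ containing $\vec a$, with $|T|\le b$, and structures $A^*,T^*\in\K$ such that
\[
(A,\vec a)\to(A^*,\vec a)\equiv_q(T^*,\vec a)\to(T,\vec a),
\]
where the arrows are homomorphisms.
\end{prop}

\paragraph{Positive Types.} Write $(A,\vec a)\to_t(B,\vec b)$ if, for each $V\subseteq A$ with $|V|\le t$, some homomorphism $A[V\cup\vec a]\to B$ sends $\vec a$ to $\vec b$. Write $\rightleftarrows_t$ if this holds in both directions. In that case $\vec a\mapsto\vec b$ is a partial isomorphism.

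For tuples of length at most $\ell$, there are boundedly many isomorphism types of $(A[V\cup\vec a],\vec a)$ with $|V|\le t$. Taking one representative of each gives a \emph{witness set} $W\supseteq\vec a$ such that $(A,\vec a)\to_t(A[W],\vec a)$. Its size is at most some $w(\ell,t)$.

In the \emph{$(j,s,t)$-game}, the players extend the given tuples for $j$ rounds. In each round, Spoiler chooses at most $s$ elements on one side, and Duplicator answers on the other. She wins if the final tuples are related by $\rightleftarrows_t$. If she follows a winning strategy, every intermediate position is also related by $\rightleftarrows_t$.

\begin{lemma}\label{lem:step}
For all $m,j,s,t$ there are $s',t'$ and an operation $\Gamma\colon\K\to\K$ with the following properties. The structure $\Gamma A$ is obtained by gluing attachments to $A$. If Duplicator wins the $(j,s',t')$-game from $m$-tuples $(A,\vec a),(B,\vec b)$, then she wins the $(j+1,s,t)$-game from $(\Gamma A,\vec a),(\Gamma B,\vec b)$.
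\end{lemma}
\begin{proof}
Let $w=w(m+(j+1)s,\,t)$ and $N=\max(1,f(w+w^2))$. Put $s'=sN$ and $t'=N+t$. To form $\Gamma A$, glue a piece $(T,X,g,i)$ for every $0\le i\le js$ and every attachment $(T,X,g)$ to $A$ in which $T\in\K$ has its universe within $\{1,\dots,N\}$.

\emph{The first $j$ rounds.} Duplicator runs her strategy on $A$ and $B$ in the background. If Spoiler chooses an element of $A$ or $B$, she enters it in the background game. If he chooses an interior element, she enters the base of its piece.

The background position is a partial isomorphism $\pi\colon S\to S'$. Since $t'\ge N$, the rule $(T,X,g,i)\mapsto(T,X,\pi g,i)$ is a bijection between the pieces based in $S$ and those based in $S'$. She answers by $\pi$, or by the corresponding element of the corresponding piece.

After $j$ rounds, at most $js$ pieces have been used on each side. Let $I$ and $I'$ be the unions of their interiors. By (G4), $\pi$ extends to an isomorphism $S\cup I\to S'\cup I'$. This sends the current tuple $\vec p$ to its partner $\vec p\,'$.

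\emph{The last round.} By symmetry, suppose that Spoiler chooses $\vec u$ in $\Gamma A$. Let $W$ be a witness set for $\vec p\vec u$. For each comparable pair with one member in $W\cap I$ and the other in $W\setminus I$, choose a point of $S$ between them, using (G2).

The structure $\Gamma A\setminus I$ is in $\K$. Inside it, choose an induced substructure $T\in\K$, with $|T|\le N$, containing $W\setminus I$ and the chosen points. Let $X$ be the closure of $S\cap T$ in $T$. By (G3), $X\subseteq A$.

Extend $\pi|_S$ to a homomorphism $h_0\colon A[S\cup r(T)]\to B$. Let $h=h_0\circ r|_T$, and let $\bar\pi$ be the restriction of $h_0$ to $S\cup X$. We claim that
\begin{equation}\label{eq:base}
(A,\ S\cup X)\rightleftarrows_t(B,\ \bar\pi(S\cup X)),
\end{equation}
with the two sets enumerated correspondingly.

Given $V\subseteq A$ with $|V|\le t$, extend $\pi|_S$ to a homomorphism $\kappa$ on $S\cup r(T)\cup V$. The maps $\kappa\circ r$ and $h$ agree on $S\cap T$, and hence on $X$. So $\kappa$ extends $\bar\pi$.

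Given instead $V\subseteq B$ with $|V|\le t$, extend $\pi^{-1}|_{S'}$ to a homomorphism $\kappa\colon B[S'\cup h(T)\cup V]\to A$. The maps $\kappa\circ h$ and $r$ agree on $S\cap T$, and hence on $X$. So $\kappa$ inverts $\bar\pi$. This proves (\ref{eq:base}).

In particular, $\bar\pi$ is a partial isomorphism, and $(T,X,h|_X)$ is an attachment to $B$. After renaming the universe of $T$, there are $js+1$ pieces of $\Gamma B$ for this attachment. Let $Q$ be an unused one. Define $\rho$ on $S\cup I\cup T$ to be $\pi$ on $S\cup I$, and the isomorphism onto $Q$ on $T$. These agree on the overlap $S\cap T$. The map $\rho$ is injective, because $\bar\pi$ is. Duplicator answers $\rho(\vec u)$.

\emph{From $\Gamma A$ to $\Gamma B$.} The map $\rho$ is a homomorphism on $S\cup I$ and on $T$. By (G2), each related tuple in $W$ lies in one of these two sets, or is a comparable pair with exactly one member in $I$. Such a pair has a chosen point of $S\cap T$ between its members. So $\rho$ is a homomorphism on $W$. Since $W$ is a witness set,
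\[
(\Gamma A,\vec p\vec u)\to_t(\Gamma B,\vec p\,'\rho(\vec u)).
\]

\emph{From $\Gamma B$ to $\Gamma A$.} Let $V\subseteq\Gamma B$ with $|V|\le t$, and let $I''$ be the union of $I'$ and the interior of $Q$. Retract $V\setminus I''$ into $B$ and apply (\ref{eq:base}). This gives a homomorphism from $\bar\pi(S\cup X)\cup(V\setminus I'')$ to $A$ that extends $\bar\pi^{-1}$. Extend it by $\rho^{-1}$ on $I''$. On $Q$ and on each used piece, the resulting map is $\rho^{-1}$, which is a homomorphism there. By (G4), it is a homomorphism on its whole domain. It sends $\vec p\,'\rho(\vec u)$ to $\vec p\vec u$, as required.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:glue}]
The $(q,1,0)$-game is the usual $q$-round Ehrenfeucht--Fra\"iss\'e game. Apply Lemma~\ref{lem:step} $q$ times, reducing the number of rounds from $q$ to $0$. We obtain a number $t^*$ and a composite $\Delta$ of $q$ operations $\Gamma$ such that
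\[
(A,\vec a)\rightleftarrows_{t^*}(B,\vec b)\quad\text{implies}\quad(\Delta A,\vec a)\equiv_q(\Delta B,\vec b).
\]
Let $b=f(w(m,t^*))$. Choose an induced substructure $T\in\K$, with $|T|\le b$, containing a witness set for $\vec a$ and $t^*$. Then $(A,\vec a)\rightleftarrows_{t^*}(T,\vec a)$. Take $A^*=\Delta A$ and $T^*=\Delta T$. The two homomorphisms are the inclusion of $A$ and the retraction onto $T$ given by (G3).
\end{proof}

\end{document}
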